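\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tot}[1]{\langle #1\rangle}

\begin{document}

\title{Parallel Job Queues with an \\ Undecidable Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a time-slotted system in which a central server keeps one job queue for each of $N$ users and assigns the jobs to a Markov machine. Under an \emph{adaptive randomized policy}, the sampling and scheduling probabilities depend only on which queues are non-empty. Sufficient conditions for the stability of such policies are known, and we ask for the exact stability region. We show that it cannot be computed in general. For a memoryless machine with one-slot jobs and a large but fixed $N$, we construct a single policy and fix the arrival rates of all users but one. To every Turing machine we then assign an interval of arrival rates for the remaining user, on which the queues are stable if the Turing machine halts and transient if it does not. Thus, stability under this one policy is undecidable, and it is lost and regained infinitely often as one arrival rate varies. We obtain the same result for a system of coupled processors, i.e., parallel queues with independent Poisson arrivals and positive exponential service rates that depend, non-monotonically, on the set of non-empty queues. No job is ever routed, blocked or dropped.
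\end{abstract}

\section{Introduction}
An edge computing device typically serves many users, whose jobs wait at a server until the device can take them. The device also has work of its own, and the server must pay to learn whether it is available. A server that economizes on these queries leaves the device idle while jobs are waiting, and its backlog may grow without bound. Therefore, before optimizing any measure of timeliness, one needs to know which arrival rates a given policy can carry.

Such a device has been modeled as a \emph{Markov machine} \cite{banerjee,liyanaarachchi}. Mitrolaris, Banerjee and Ulukus \cite{source} added unlimited job queues to this model and proposed adaptive randomized policies, which choose their sampling and scheduling probabilities according to the set of non-empty queues. They gave a sufficient condition for stability and observed numerically that it is not necessary. The search for an exact condition is an instance of an old problem. Parallel queues whose service rates depend on which queues are non-empty are known as \emph{coupled processors} \cite{fi}. Their stability has been characterized for a few queues \cite{fi,fmm} and for monotone service rates \cite{bjl}.

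In this work, we show that no computable exact condition exists. We take the simplest Markov machine, which is free with probability $1/2$ independently in each slot and completes every job in one slot. For a large but fixed number of users, we construct \emph{one} adaptive randomized policy whose stability is undecidable as a function of \emph{one} arrival rate, the other rates being fixed. Along this line, the stability region has infinitely many components, which rules out an elementary formula for it. The proof also gives a coupled-processor system, with non-monotone rates, that has the same properties.

The difficulty is that the policy has very little control. It has no memory, it sees one bit per queue, and it can neither add a job to a queue nor stop an arrival. A queue that should signal ``zero'' is therefore non-empty for a positive fraction of the time. The errors caused by such false signals are of the same order as the queue lengths, so they do not average out. We use two devices to overcome this. The first is a ring of \emph{tokens}, each a pair of queues, which in the fluid limit and from any initial state either runs a program in the correct order or dies and lets the system drain. The second is an arrangement of \emph{registers} in which the effects of false signals cancel exactly.

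\section{Related Works}
In \cite{fi}, the authors analyzed two coupled processors through a boundary value problem. The theory of random walks in an orthant \cite{fmm} gives stability criteria in low dimensions. In \cite{rao,szpankowski}, the authors studied buffered random access by comparison with systems in which some queues are saturated. In \cite{bjl}, the authors extended this method to any number of parallel queues. They described the stability region, up to its boundary, when the service rate of each queue decreases in the lengths of the other queues and has uniform limits. Our result shows what can happen once monotonicity is dropped.

In \cite{gamarnik}, the author proved that stability is undecidable for constrained homogeneous random walks and for queueing systems under generalized priority policies. In \cite{gk}, the authors proved undecidability for multiclass networks under static buffer priorities, allowing finite buffers and zero service times. In \cite{gkskorokhod}, they treated fluid paths of the Skorokhod problem from a given initial state. These reductions use deterministic dynamics, and the system grows with the simulated machine.

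In \cite{hooper}, the author proved that it is undecidable whether a Turing machine stops from every configuration. In \cite{bbkt}, the authors used this to show that stability of saturated linear systems is undecidable. Our appendix adapts the recursive idea of \cite{hooper}, the encoding of stacks by real numbers \cite{siegelmann}, and the idea from \cite{bbkt} of sending illegal encodings to zero. Closest in method is \cite{hawkes}, where the authors proved that stationarity of signed ReLU Hawkes processes is undecidable, also by combining machines of the type in \cite{hooper} with control of random fluctuations over an infinite horizon. There, the rectified linear dynamics are part of the model, whereas we have to build them from queues.

In contrast to \cite{gamarnik,gk,gkskorokhod,hawkes}, we consider parallel queues with independent random arrivals that cannot be switched off, and we keep the number of queues and all service parameters fixed.

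\section{System Model and Problem Formulation}
We use the model of \cite{source}. At the end of each slot, user $i$ adds a job to its queue with probability $p_i\in(0,1)$, independently across users and slots. While the machine has no job from the server, it switches between a free and an internally busy state with probability $q$ per slot. At the beginning of such a slot, the server may sample the machine and, if it is free, assign a job to it. A job of user $i$ takes a geometric time with parameter $q_i$, after which the machine is internally busy with probability $s$. We denote the vector of queue lengths with $\bm Q$ and their sum with $|\bm Q|$.

\begin{definition}[\cite{source}]
An adaptive randomized policy assigns to every non-empty $\cS\subseteq\{1,\ldots,N\}$ a sampling probability $\mu(\cS)\in(0,1]$ and a probability distribution $\bm\pi(\cS)$ with support $\cS$. When $\cS$ is the set of non-empty queues, the server samples with probability $\mu(\cS)$ and selects user $i$ with probability $\pi_i(\cS)$.
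\end{definition}

The full state consists of $\bm Q$, the time since the last completion for each user (its age of job completion), and the last information about the machine together with its age.

\begin{definition}
As in \cite{source}, the system is stable if the full state reaches a recurrent state with probability one and every recurrent state is positive recurrent. The stability region of a policy is the set of vectors $(p_1,\ldots,p_N)$ for which the system is stable.
\end{definition}

Throughout, we consider the \emph{memoryless machine}
\begin{align}
q=s=\tfrac12,\qquad q_1=\cdots=q_N=1. \label{eq:machine}
\end{align}
It is free with probability $1/2$ in each slot, independently of the past. Thus, $\bm Q$ is itself a Markov chain. At most one job departs in a slot, and it departs from queue $i\in\cS$ with probability $\mu(\cS)\pi_i(\cS)/2$. Every transition that adds or removes a single job has probability bounded away from zero, so the chain is irreducible.

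If $\bm Q$ is transient, then no full state is recurrent and the system is unstable. If $\bm Q$ is positive recurrent, then the system is stable. Indeed, after each visit to $\bm Q=0$, there is a fixed positive probability that every user submits one job and that these jobs are completed in the next $N$ slots in a fixed order, with no other arrivals. This always leads to the same full state, which is therefore reached in finite expected time from every state.

\section{Results}
\subsection{An Undecidable Stability Region}
Let $\cT_1,\cT_2,\ldots$ be an effective list of Turing machines, each started on a blank tape, in which every machine appears infinitely often. In Theorem~\ref{th:main}, we embed their halting problem in the stability region of one policy.

\begin{theorem}\label{th:main}
For the machine \eqref{eq:machine}, there exist integers $N$ and $\nu_0$, rational numbers $p,\vartheta>0$, and an adaptive randomized policy $\phi$ for $N$ users with rational probabilities, such that the following holds. Let $\nu\ge\nu_0$, $p_1=p(1+\delta)$ and $p_2=\cdots=p_N=p$, where
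\begin{align}
\vartheta\,10^{-4(\nu^2+\nu)}\le\delta\le2\vartheta\,10^{-4(\nu^2+\nu)}. \label{eq:delta}
\end{align}
If $\cT_\nu$ halts, then $\bm Q$ is positive recurrent and the system is stable under $\phi$. Otherwise, $\bm Q$ is transient and the system is unstable.
\end{theorem}

In Theorem~\ref{th:coupled}, we state the counterpart in continuous time.

\begin{theorem}\label{th:coupled}
With the same $N$, $\nu_0$ and $\vartheta$, there exist rational numbers $\sigma_i(\cS)\ge1/4$, $i\in\cS$, such that the following holds. Consider $N$ parallel queues with independent Poisson arrivals of rates $1+\delta,1,\ldots,1$, in which queue $i$ has exponential service at rate $\sigma_i(\cS)$ when $\cS$ is the set of non-empty queues. For $\nu\ge\nu_0$ and $\delta$ as in \eqref{eq:delta}, the system is positive recurrent if $\cT_\nu$ halts and transient otherwise.
\end{theorem}

\begin{corollary}
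For each of these two systems, no algorithm decides stability from the rational arrival rate of user $1$. The stable values of this rate form a set with infinitely many connected components. In particular, the stability region is not described by any finite formula built from real constants, arithmetic operations, exponentials, logarithms, inequalities, logical connectives and quantifiers over the reals.
\end{corollary}

\begin{proof}
Given a Turing machine, we can find an index $\nu\ge\nu_0$ for it and a rational $\delta$ satisfying \eqref{eq:delta}. This reduces the halting problem to stability. The intervals \eqref{eq:delta} are disjoint and decrease to $0$, and infinitely many are of each kind, which gives the second claim. By \cite{wilkie}, a subset of the line defined by a formula of the stated kind is a finite union of points and intervals.
\end{proof}

\begin{remark}
The policy $\phi$ is designed for the reduction. We do not optimize $N$, and the proof uses that $p_2,\ldots,p_N$ equal $p$ exactly. We make no claim about the max-age policy or the numerically optimized policies of \cite{source}. The dependence of $\mu$ on $\cS$ is essential. For a constant $\mu$, the total $|\bm Q|$ is a one-dimensional chain, which is positive recurrent exactly when $\sum_ip_i<\mu/2$.
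\end{remark}

The rest of the paper proves the two theorems.

\subsection{A Piecewise Linear Map}
The policy will iterate a map $F$ on some of the queue lengths, with an input $c$ obtained from the excess arrivals of user $1$. In Proposition~\ref{prop:map}, which is proved in the appendix, we list what we need from $F$. Let $G=10^4$, let $v^+$ be the coordinatewise positive part, and let $\|\cdot\|$ be the maximum norm.

\begin{prop}\label{prop:map}
There exist integers $d,L,R\ge3$, a vector $x^*\in\mathbb R_+^d$, and rational matrices $A_1$ of size $d\times(d+1)$ and $A_2,\ldots,A_L$ of size $d\times d$, such that
\begin{align}
F(c,x)=\big(A_L\cdots\big(A_2\big(A_1(c,x)\big)^+\big)^+\cdots\big)^+ \label{eq:F}
\end{align}
has the following properties. The columns of $A_1$ that multiply $x_1$ and $x_2$ are zero, $F_1=F_2=F_3$, and for every $\nu\ge1$:
\begin{enumerate}
\item[(a)] If $\cT_\nu$ halts, there is a $T$ such that $x(T)=0$ whenever $x(0)\ge0$ and, for all $t<T$,
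\begin{align}
x(t+1)=F(c_t,x(t)),\qquad G^{1-\nu^2-2\nu}x_3(t)\le c_t\le G^{-\nu^2}x_3(t). \label{eq:mortal}
\end{align}
\item[(b)] If $\cT_\nu$ does not halt, there is an $\eta>0$ with the following property. Suppose that $x(0),\ldots,x(T)\ge0$, $\|x(0)-x^*\|\le\eta$ and, for all $t<T$,
\begin{align}
\|x(t+1)-F(c_t,x(t))\|\le\eta R^{3(t+1)/4},\qquad 2\le c_t\,G^{\nu^2+\nu}R^{-t}\le300. \label{eq:robust}
\end{align}
Then $\|x(T)\|\le2R^T$ and $x_1(T),x_2(T)\ge R^T/2$.
\end{enumerate}
\end{prop}

\subsection{Adaptive Randomized Policy}\label{sec:policy}
From now on, a slot lasts $p$ units of time, and the \emph{drift} of a quantity is its conditional expected increment in a slot, divided by $p$. We specify a rational number $\beta_i(\cS)\le3/4$ for every $i\in\cS$ and set
\begin{align}
\sigma_i(\cS)=1-\beta_i(\cS),\qquad \mu(\cS)=2p\sum_{j\in\cS}\sigma_j(\cS),\qquad \pi_i(\cS)=\frac{2p\,\sigma_i(\cS)}{\mu(\cS)}. \label{eq:policy}
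\end{align}
Then a non-empty queue has drift $\beta_i(\cS)$ and an empty queue has drift $1$. Queue $1$ has an additional drift $\delta$ in both cases.

\emph{Registers.} For $1\le\ell\le L$ and $1\le j\le d$, there is a \emph{triple} of queues $U^\ell_j,V^\ell_j,Z^\ell_j$. The triples with the same $\ell$ form \emph{bank} $\ell$, and bank $L$ is also called bank $0$. The queue of user $1$ is a further queue $I$, also written $Z^0_0$. We call all these queues registers, and use the same symbols for their lengths. Bank $\ell$ will compute layer $\ell$ of \eqref{eq:F}.

\emph{Program.} The program is the following cyclic list of \emph{steps}. Each step drains one register, called its \emph{source}.
\begin{enumerate}
\item \emph{Recharge} from $Z^0_1$.
\item \emph{Clear} bank $1$.
\item Clear $I$, and then clear $Z^0_2$.
\item For $\ell=1,\ldots,L$: clear bank $\ell$; \emph{read} each $Z^{\ell-1}_i$, starting with $I$ when $\ell=1$; read each $U^\ell_j$; read each $V^\ell_j$.
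\end{enumerate}
Clearing a bank takes $3d$ steps, first for its $U$ registers, then for its $V$ registers, and then for its $Z$ registers. Note that every register is the source of some step other than the recharge.

\emph{Tokens.} Let $m$ be twice the number of steps. For each $k$ modulo $m$, token $k$ is a pair of queues $H_k,H_k'$. Thus, $N=3dL+1+2m$. The \emph{level} of a token is $\min\{H_k,H_k'\}$. It is \emph{lit} if both queues are non-empty and \emph{occupied} if at least one is. \emph{Gate} $k$ is \emph{open} if the set of lit tokens is $\{k\}$ or $\{k,k+1\}$. At most one gate is open in a slot.

We assign the steps, in order, to the even gates $0,2,\ldots,m-2$. A slot is \emph{working} if an even gate is open and its source is non-empty. Token $k+1$ is \emph{charged} if gate $k$ is open and either $k=0$ and the slot is working, or $k\ne0$ and the slot is not working. Hence, except in the recharge, the next token is charged only when the current source is empty.

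\emph{Parameters.} Let $K$ be a positive integer such that the absolute values in every row of every $A_\ell$ sum to at most $K/4$, and let $D=1/(20m^2K)$. Let $\alpha\le D^2/100$ be a small positive rational number. It depends only on $F$ and $R$ and is fixed in Section~\ref{sec:unstable}. Then choose an integer $M\ge6$ and a positive rational $p\le1/(4N)$ such that
\begin{align}
\epsilon:=p+6/M\le(\alpha/6)^{m+2} \label{eq:eps}
\end{align}
and all $\mu(\cS)$ are at most $1$. Finally, let $\vartheta=10D$, and take $\nu_0$ large enough that $\delta\le\alpha$. We enlarge $\nu_0$ once more in Section~\ref{sec:stable}.

\emph{Drifts.} A non-empty queue of token $k$ has
\begin{align}
\beta=\begin{cases}
D/2, & \text{if token $k$ is charged},\\
-M, & \text{if it is neither charged nor lit},\\
-\alpha, & \text{if it is lit and not charged, and the slot is working},\\
-1, & \text{otherwise}.
\end{cases}\label{eq:token}
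\end{align}
If no token is lit, every non-empty register has $\beta=-1$. Otherwise, for a register $X$, let $e_X=\ind\{X=0\}$. Let $g_X=D$ if the slot is working and $X$ is the source of the open gate, and $g_X=0$ otherwise. Let $r_X=g_X$ if that gate belongs to a read step, and $r_X=0$ otherwise. Write $(U,V,Z)=(U^\ell_j,V^\ell_j,Z^\ell_j)$ and $Z_i=Z_i^{\ell-1}$. Let $w_i$ be entry $(j,i)$ of $A_\ell/K$, where the columns of $A_1$ are numbered from $0$, and let $w_i^-=(-w_i)^+$. We set
\begin{align}
\beta_U&=-g_U+2\sum_i\big(w_i^+e_{Z_i}+w_i^-r_{Z_i}\big),\label{eq:U}\\
\beta_V&=-g_V+\sum_i\big(w_i^+r_{Z_i}+w_i^-e_{Z_i}\big)-\tfrac12(r_U-e_U),\label{eq:V}\\
\beta_Z&=-g_Z+K(r_V-e_V),\qquad\quad \beta_I=-g_I.\label{eq:Z}
\end{align}
All these numbers are at most $3/4$ and depend only on $\cS$. Thus, \eqref{eq:policy} defines an adaptive randomized policy $\phi$, which does not depend on $\nu$ or $\delta$.

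\subsection{Sample Path Properties}
We first show that a token is rarely occupied unless it is charged. Let
\begin{align*}
f_k=\min\{H_k,H_k'\}+\frac3M(H_k+H_k').
\end{align*}
Then
\begin{align}
\text{drift of }f_k\le\epsilon-\alpha\,\ind\{k\text{ occupied}\}+3\,\ind\{k\text{ charged}\}. \label{eq:f}
\end{align}
Indeed, if both queues are empty, the minimum grows only through two simultaneous arrivals, so the drift is at most $p+6/M$. If the token is occupied and charged, the drift is at most $2$. If it is not charged and exactly one queue is empty, the drift is at most $1+3(1-M)/M\le-\alpha$. If it is lit and not charged, both queues have drift at most $-\alpha$, and hence so does their minimum.

For an interval of slots, we denote its duration with $\tau$, and $p$ times the sum of a quantity $\psi$ over its slots with $\tot\psi$. Each queue length and each $f_k$ is the sum of its initial value, its accumulated drift and a martingale with bounded increments. Let $\Lambda$ be one plus the largest oscillation of these martingales over the interval. Constants in $O(\Lambda)$ depend only on $\phi$.

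We use two facts, both obtained by looking back to the last slot in which a queue $X$ is empty. First, if $X$ has drift at least $-\psi$ when it is non-empty, where $\psi\ge0$, then
\begin{align}
\tot{e_X}\le\tot\psi+O(\Lambda). \label{eq:empty}
\end{align}
Second, suppose that $X$ has drift $1$ when empty and drift $\beta$ otherwise, where $\beta\le1$ is bounded and defined in all slots. Let $b(u)$ be $\tot\beta$ over the first $u$ units of time. Empty slots can only add to the drift, so
\begin{align}
X(u)=\max\Big\{X(0)+b(u),\ \max_{v\le u}\big(b(u)-b(v)\big)\Big\}+O(\Lambda). \label{eq:reflect}
\end{align}

We call a register \emph{downstream} of $X$ if it follows $X$ in its triple $(U,V,Z)$, or if it is a $U$ or $V$ register of the next bank. For $X=I$, the next bank is bank $1$. In Lemma~\ref{lem:step}, we find the effect of a step. The lemma holds no matter how often false tokens close the gate.

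\begin{lemma}\label{lem:step}
Consider an interval in which some token is always lit and no even gate other than $k$ is open. Let $X$ be the source of gate $k$, and call $o=\tot{g_X-e_X}$ its outflow. Up to errors $O(\Lambda)$:
\begin{enumerate}
\item[(a)] $o\ge0$, and $X$ changes by $-o$, or by $\delta\tau-o$ if $X=I$.
\item[(b)] A register that is neither $X$ nor downstream of $X$ does not change, except that $I$ grows by $\delta\tau$.
\item[(c)] Suppose that the step is a read. If $X=Z_i^{\ell-1}$, then $V^\ell_j-U^\ell_j/2$ changes by $(A_\ell)_{ji}\,o/K$ for every $j$. If $X$ is the $U$ of a triple, then its $V$ becomes $(V-o/2)^+$ and its $Z$ does not grow. If $X$ is the $V$ of a triple, then its $Z$ grows by $Ko$.
\item[(d)] No register other than $I$ grows by more than $K\tot{e_X+r_X}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $U$ register other than $X$ has non-negative drift. So does $I$ if $I\ne X$, and so does every $V$ register unless $X$ is that register or the $U$ of its triple. By \eqref{eq:empty}, these registers are empty for a time $O(\Lambda)$. For a $Z$ register other than $X$, \eqref{eq:empty} gives $\tot{e_Z}\le K\tot{e_V}+O(\Lambda)$. Hence, only $X$ and the registers following it in its triple can be empty for longer than $O(\Lambda)$. All other $e$ terms in \eqref{eq:U}--\eqref{eq:Z} may be dropped. This proves (b) and the formula in (a), and \eqref{eq:empty} gives $o\ge-O(\Lambda)$. The latter holds on every subinterval, so the outflow is non-decreasing up to $O(\Lambda)$.

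For (c), if $X=Z_i$, the remaining terms of $\beta_V-\beta_U/2$ equal $w_i(r_X-e_X)$. If $X=U$, apply \eqref{eq:reflect} to $V$ with $b=-o/2+O(\Lambda)$, and note that $\beta_Z\le0$. If $X=V$, apply \eqref{eq:reflect} to $Z$ with $b=Ko$.

For (d), \eqref{eq:reflect} bounds the growth of a register by $\tot{\beta^+}+O(\Lambda)$. If $X=U$, then $\tot{e_V}\le\tot{r_U}/2+O(\Lambda)$. Thus, in every case, the $Z$ register in the triple of $X$ satisfies $\tot{e_Z}\le K\tot{e_X+r_X}+O(\Lambda)$. The claim now follows from \eqref{eq:U}--\eqref{eq:Z}.
\end{proof}

In Lemma~\ref{lem:cycle}, we combine the steps of one cycle.

\begin{lemma}\label{lem:cycle}
Suppose that the steps are executed in order on consecutive intervals, each as in Lemma~\ref{lem:step}, and that in every step except the recharge the source is empty at some time. Let $x$ and $x'$ be the values of $(Z^0_1,\ldots,Z^0_d)$ before and after. Let $c$ be the outflow in the step that reads $I$, and let $\tau_I$ be the time from the start of the step that clears $I$ to the end of the step that reads it. Up to errors $O(\Lambda)$,
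\begin{align}
x'=F(c,x),\qquad \delta x_2/D\le c\le\delta\tau_I. \label{eq:cycle}
\end{align}
\end{lemma}

\begin{proof}
We omit the errors. By Lemma~\ref{lem:step}(a), a source other than $I$ stays at zero for the rest of its step once it has been emptied. Its outflow then equals its initial content.

By (b), $Z^0_3,\ldots,Z^0_d$ do not change until they are read. Also by (b), clearing bank $\ell$ leaves all its triples at zero and does not change $Z^{\ell-1}_1,\ldots,Z^{\ell-1}_d$. Let $y$ be the vector of outflows when the $Z^{\ell-1}_i$ are read. By (c), these reads give $V^\ell-U^\ell/2=A_\ell y/K$. Reading the $U$ registers then gives $V^\ell=(A_\ell y)^+/K$ and leaves $Z^\ell=0$. Reading the $V$ registers gives $Z^\ell=(A_\ell y)^+$. Since $A_1$ ignores $x_1$ and $x_2$, we obtain $x'=F(c,x)$.

Clearing $Z^0_2$ takes time at least $x_2/D$, during which $I$ grows at rate $\delta$, and all of this content is later read. This gives the lower bound on $c$. The upper bound holds because $I$ is empty at some time while it is cleared, and outflows are non-negative.
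\end{proof}

\subsection{Stabilizing the Queues}\label{sec:stable}
We now treat the halting case, using the fluid limit method of \cite{rybko,dai}.

\begin{prop}\label{prop:stable}
If $\nu_0$ is large enough, $\nu\ge\nu_0$, $\delta$ satisfies \eqref{eq:delta} and $\cT_\nu$ halts, then $\bm Q$ is positive recurrent.
\end{prop}

\begin{proof}
Take sample paths with $|\bm Q(0)|=n\to\infty$ and $\Lambda=o(n)$ over a horizon proportional to $n$. Scale time and queue lengths by $1/n$. Along a subsequence, the queue lengths and the times spent in each set $\cS$ converge uniformly to Lipschitz functions, which we call a fluid limit.

At almost every time, the derivatives of the limiting occupation times form a probability distribution $P$ on the sets $\cS$. It is supported on sets that contain every queue with a positive limit. The derivative of a queue is the $P$-average of its drift, and $\dot f_k$ is at most the $P$-average of the right side of \eqref{eq:f}. A non-negative Lipschitz function has derivative zero almost everywhere on its zero set. We show that every fluid limit reaches $0$ within a time that does not depend on the limit.

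\emph{1) The two queues of each token become equal.} By \eqref{eq:token}, while $H_k\ne H_k'$, their distance decreases at rate at least $P(k\text{ not lit})/2$. Thus, once equal, they stay equal. Suppose that they differ throughout $[0,u]$. Then $\int_0^uP(k\text{ not lit})\le2$, and token $k$ is always occupied. Token $k-1$ can be charged only when $k$ is not lit, and token $k$ only when $k-1$ is lit. Since $f_j(0)\le1$, applying \eqref{eq:f} to these two tokens gives
\begin{align*}
\alpha\int_0^uP(k-1\text{ occupied})\le7+\epsilon u,\qquad \alpha u\le1+\epsilon u+\frac3\alpha(7+\epsilon u).
\end{align*}
By \eqref{eq:eps}, $u\le44/\alpha^2$. After this time, let $h_k=H_k=H_k'$ and $\cP=\{k:h_k>0\}$.

\emph{2) The tokens fall into order.} We claim that, almost everywhere,
\begin{align}
h_k>0\ \text{ and }\ \cP\ne\{k-1,k\}\quad\Longrightarrow\quad \dot h_k\le-\alpha/2. \label{eq:fall}
\end{align}
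We have $\dot h_k\le-\alpha+2P(k\text{ charged})$. If $\cP$ contains a token other than $k-1$ and $k$, then $k$ is not charged. Otherwise, $\cP=\{k\}$. Then $k-1$ is not charged and $\dot f_{k-1}=0$, so \eqref{eq:f} gives $P(k\text{ charged})\le P(k-1\text{ occupied})\le\epsilon/\alpha$. This proves \eqref{eq:fall}.

As long as $\cP$ is not contained in a pair of consecutive tokens, all positive levels fall. Hence, within bounded time, either $\cP=\varnothing$, which we call \emph{death}, or $k\in\cP\subseteq\{k,k+1\}$ for some $k$. In the second case, \eqref{eq:fall} keeps all tokens other than $k$ and $k+1$ at zero while $h_k>0$. Thus, $h_k$ reaches zero within time $2h_k/\alpha$. We call this period \emph{phase} $k$. It ends in death, or in the start of phase $k+1$ with $\cP=\{k+1\}$.

\emph{3) The tokens die.} In phase $k$, only gates $k-1$ and $k$ can be open. For even $k$, Lemma~\ref{lem:step} therefore applies to phases $k$ and $k+1$ together. It holds exactly in the limit, first on compact intervals in their interior and then by continuity. Moreover, if $k\ne0$ is even and token $k+1$ grows from zero in phase $k$, then it is charged with positive weight, so the source vanishes at some time. Thus, \eqref{eq:cycle}, whose proof uses only Lemma~\ref{lem:step}, holds exactly for every full cycle of phases $0,\ldots,m-1$ that does not end in death.

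In phase $0$, a lit token $1$ has drift $D/2$ in working slots and $-1$ in all others. Hence, $h_1$ grows by at most half of the outflow of $Z^0_1$, and the phase ends with
\begin{align}
h_1\le x_1/2. \label{eq:recharge}
\end{align}
A later phase $k$ lasts at most $2h_k/\alpha$ and ends with $h_{k+1}\le2h_k/\alpha$. Thus, $\tau_I\le Cx_1$ for a constant $C$ that depends only on $\phi$. From the second full cycle on, $x_1=x_2=x_3$, and \eqref{eq:delta} and \eqref{eq:cycle} give
\begin{align*}
10\,G^{-\nu^2-\nu}x_3\le c\le20\,CD\,G^{-\nu^2-\nu}x_3.
\end{align*}
This implies \eqref{eq:mortal} if $G^{\nu_0}\ge20CD$. By Proposition~\ref{prop:map}(a), unless death comes earlier, $x_1=0$ after a bounded number of cycles, and then \eqref{eq:recharge} forces death. Each phase lasts at most $2/\alpha$ times the total content at its start, and this content grows at a bounded rate. Hence, death occurs within bounded time.

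\emph{4) After death, the system drains.} Suppose that all tokens are zero and some register is positive. This register is the source of a gate $k\ne0$, and token $k+1$ is not charged while the register stays positive. Any other token is charged only when its predecessor is occupied. By \eqref{eq:f}, the function $\Phi=\sum_{j=1}^m(\alpha/6)^jf_{k+j}$ satisfies
\begin{align*}
\dot\Phi\le\epsilon-\frac\alpha2\Big(\frac\alpha6\Big)^mP(\text{some token is occupied}).
\end{align*}
By \eqref{eq:eps}, $\dot\Phi<0$ whenever $\Phi>0$. Hence, $\Phi$ stays at zero, and then $P(\text{some token is occupied})\le1/4$. Thus, the tokens stay at zero as long as any register is positive. During this time, each positive register has derivative at most $\delta+\frac14-\frac34\le-\frac14$. Therefore, every fluid limit reaches $0$ by some fixed time $u_0$.

\emph{5) Positive recurrence.} For large $n$, every sample path with $|\bm Q(0)|=n$ and $\Lambda\le n^{2/3}$ on $[0,nu_0]$ reaches $|\bm Q|\le n/4$ in this interval. Otherwise, we could extract a fluid limit that does not reach $0$. By the Azuma--Hoeffding inequality, $\Lambda\le n^{2/3}$ with probability $1-o(1)$, uniformly in the initial state. Stop when $|\bm Q|\le n/4$ or at time $nu_0$, whichever is first. Since increments are bounded, $\mathbb E|\bm Q|\le n/2$ at this stopping time for all $n>n_*$, say. Iterating, the expected time to reach the finite set $\{|\bm Q|\le n_*\}$ is $O(n)$. An irreducible chain with bounded increments and this property is positive recurrent.
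\end{proof}

\subsection{Destabilizing the Queues}\label{sec:unstable}
In the non-halting case, we show that the program can run forever. Fluid limits are not enough here. We need summable error probabilities, and we must show that each new token escapes the fast drain $-M$ in \eqref{eq:token}.

\begin{prop}\label{prop:unstable}
If $\alpha$ is small enough, $\nu\ge\nu_0$, $\delta$ satisfies \eqref{eq:delta} and $\cT_\nu$ does not halt, then $\bm Q$ is transient.
\end{prop}

\begin{proof}
Start with $(Z^0_1,\ldots,Z^0_d)=\lfloor nx^*\rfloor$, $H_0=H_0'=\lfloor n/20\rfloor$ and all other queues empty, where $n$ is large depending on $\phi$ and $\nu$. We begin in phase $0$. Phase $k$ now ends at the first slot in which token $k$ is not lit, and phase $k+1$ begins there. We number the cycles of $m$ phases by $t=0,1,\ldots$ and put $n_t=nR^t$.

\emph{1) A good event.} Let $\lambda_t=\lceil\kappa\log n_t\rceil$. In phase $k$ of cycle $t$, call a slot \emph{quiet} if token $k+1$ is charged and no token other than $k$ and $k+1$ is occupied. A \emph{trial} consists of $2\lambda_t$ slots starting with a quiet slot. It succeeds if these slots add $\lambda_t$ jobs to each queue of token $k+1$, one at a time, and change nothing else. We start a trial at the first quiet slot of the phase, and again at the first quiet slot after each failed trial. The end of the first successful trial is called \emph{ignition}. For a small constant $\kappa>0$, each trial succeeds with conditional probability at least $n_t^{-1/4}$.

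Let $\xi>0$ be a small constant that depends only on $\phi$. Consider the event that:
\begin{enumerate}
\item[(i)] at every time $u$, every martingale is at most $(n+u)^{2/3}$ in absolute value;
\item[(ii)] in no phase of any cycle $t$ do $\lceil\sqrt{n_t}\rceil$ trials fail;
\item[(iii)] on every interval that starts at an ignition in cycle $t$, we have $\Lambda\le\xi(\lambda_t+\tau)$.
\end{enumerate}
By the Azuma--Hoeffding inequality and a union bound over slots, (i) fails with probability $o(1)$. In the same way, (iii) fails for a given phase with probability exponentially small in $\lambda_t$, hence at most a negative power of $n_t$. Condition (ii) fails for a given phase with probability at most $\exp(-n_t^{1/4})$. The sum of these bounds over all phases is $o(1)$. Thus, the event has positive probability, and we work on it from now on.

\emph{2) The other tokens.} We argue by induction over the phases, and suppose that each earlier phase ended with the next token lit. In this part and the next, $\Lambda$ refers to the interval from time $0$ to the present.

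The difference $H_j-H_j'$ never drifts away from zero, so it is $O(\Lambda)$. Hence, $f_j=O(\Lambda)$ at the end of phase $j$. Token $j$ can be charged only in phases $j-1$ and $j$, and at other times $f_j$ has negative drift while positive. Therefore, $f_j=O(\Lambda)$ for all $j\ne k$ at the start of phase $k$. On an initial part of this phase, let $J$ be the time during which a token other than $k$ and $k+1$ is occupied. By \eqref{eq:f} and \eqref{eq:eps},
\begin{align}
J\le\frac{m\epsilon}\alpha\tau+O(\Lambda)\le\alpha\tau+O(\Lambda). \label{eq:J}
\end{align}
Gate $k$ is open in every slot that is not counted in $J$.

\emph{3) One phase.} Let phase $k$ of cycle $t$ start with token $k$ at level $h$ and with source content $y$, where $y=0$ for odd $k$. We assume that
\begin{align}
\text{the phase starts by time }C_0n_t,\qquad h\ge n_t/C_0,\qquad y+h\le C_0n_t,\qquad h\le y/10\ \text{ if }k=0. \label{eq:hyp}
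\end{align}
The constant $C_0$ is found in part 5 and depends only on $F$ and $R$.

Let $W$ and $E$ be the working and non-working times with gate $k$ open. By \eqref{eq:token}, \eqref{eq:J} and Lemma~\ref{lem:step}(a), on any initial part of the phase, up to errors $2\alpha\tau+O(\Lambda)$,
\begin{align}
\tau=W+E,\qquad \text{level of token }k=h-E,\qquad \text{content of the source}=y-DW+E. \label{eq:balance}
\end{align}
For odd $k$, the last relation is replaced by $W=0$. Since contents are non-negative and $\alpha\le D^2/100$, (i) shows that the phase ends with
\begin{align}
\tau\le4(y+h)/D. \label{eq:length}
\end{align}
In particular, $\Lambda=O(n_t^{2/3})$.

We write $\approx$ for equality up to $C_1\alpha n_t+o(n_t)$, where $C_1$ depends only on $C_0$ and $D$, and the $o(n_t)$ term is uniform in $t$ as $n\to\infty$. By choosing $\alpha$ small, depending only on $F$ and $R$, and then $n$ large, we make these errors smaller than the finitely many multiples of $n_t$ with which they are compared below. This fixes $\alpha$.

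At the end of the phase, $E\approx h$. Thus, for even $k$, the source $X$ is empty at some time, and it ends at $X\approx0$ by Lemma~\ref{lem:step}(a). Hence, $\tot{e_X}\approx h$ and $\tot{g_X}=DW\approx y+h$. In an odd phase, the preceding even gate is open only in slots counted in $J$. So its source has $\tot{g_X}\approx0$ and, by Lemma~\ref{lem:step}(a), $\tot{e_X}\approx0$. By Lemma~\ref{lem:step}(d), during a step whose even phase starts with $h$ and $y$,
\begin{align}
\text{a register other than $I$ grows by at most }\begin{cases}3K(y+h),&\text{in a read step},\\ 2Kh,&\text{in any other step}.\end{cases} \label{eq:growth}
\end{align}

\emph{4) The next token.} By (ii), the quiet time before ignition is $O(\lambda_t\sqrt{n_t})$. Together with \eqref{eq:J}, this shows that token $k+1$ is charged for a time $\approx0$ before ignition, so its queues are $\approx0$ until then. For $k\ne0$, the total charged time is $E\approx h$, so ignition occurs. For $k=0$, the charged time until the source first empties is $\approx y/D$, so ignition occurs before that moment.

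We claim that token $k+1$ stays lit from ignition to the end of the phase if $k\ne0$, and until the source first empties if $k=0$. Consider an interval in this period that starts at ignition and in whose slots the token is lit. For the proof of the claim, let $\tau,J,W,E,\Lambda$ refer to this interval. All other tokens except $k$ are empty at ignition, so \eqref{eq:J} holds again.

If $k$ is odd or $k=0$, the charged time is at least $\tau-J$. Otherwise, it equals $E$, and the source is empty at ignition. Then Lemma~\ref{lem:step}(a) gives $DW\le\delta\tau+E+J+O(\Lambda)$, while $W\ge\tau-J-E$. In all cases, the charged time is at least $D\tau/2-O(\Lambda)$. The other slots cost at most $\alpha\tau+J$. Hence, at the end of the interval, each queue of the token is at least
\begin{align*}
\lambda_t+\frac{D^2}4\tau-2\alpha\tau-O(\Lambda)\ge\lambda_t+\frac{D^2}5\tau-O(\Lambda).
\end{align*}
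By (iii), this is positive for small $\xi$. The claim follows by induction over slots.

For $k\ne0$, the phase therefore ends with token $k+1$ at a level $h'\approx DE/2\approx Dh/2$. For $k=0$, the level is $\approx y/2$ when the source first empties. It then loses at most $E+J\approx h\le y/10$, so the token stays lit, and $h'\approx DW/2-E\approx(y-h)/2$. Thus,
\begin{align}
y/4\le h'\le y\quad(k=0),\qquad\qquad Dh/4\le h'\le Dh\quad(k\ne0). \label{eq:next}
\end{align}

\emph{5) Induction over cycles.} Let $nx(t)$ be the value of $(Z^0_1,\ldots,Z^0_d)$ at the start of cycle $t$, and let $nc_t$ be the outflow in the step that reads $I$. Suppose that \eqref{eq:robust} holds for all earlier cycles. By Proposition~\ref{prop:map}(b), all coordinates of $nx(t)$ are at most $2n_t$, and the first two are at least $n_t/2$. We verify \eqref{eq:hyp} phase by phase.

By \eqref{eq:next}, phase $1$ starts at a level between $n_t/8$ and $2n_t$. The remaining phases, and phase $0$ of the next cycle, start at levels between $(D/4)^mn_t/8$ and $2Dn_t$. Since $2Dn_t\le n_{t+1}/20$, this gives the conditions on $h$.

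The source of a read step is $I$, one of the $Z^0_j$, or a register cleared earlier in the same cycle. We see below that $I\le Dn_t$. Thus, by induction over the steps, \eqref{eq:growth} bounds the total growth of any other register within the cycle by $C_2n_t$, where $C_2\ge2$ depends only on $K$ and $m$. Every register is emptied in every cycle, so all registers are at most $2C_2n_t$ throughout cycle $t$. By \eqref{eq:length}, the total time up to the end of cycle $t$ is at most $C_3n_t$, where $C_3$ depends only on $K$ and $m$. Then $I\le\alpha C_3n_t+O(\Lambda)\le Dn_t$ for small $\alpha$. Hence, \eqref{eq:hyp} holds with $C_0=\max\{C_3,\ 2C_2+2,\ 8R(4/D)^m\}$.

Next, we bound $\tau_I$. All phases counted in $\tau_I$ start at levels at most $2Dn_t$. Bank $1$ was emptied just before them, so by \eqref{eq:growth} its registers are at most $2mKDn_t+O(\Lambda)$ when they are cleared again. By \eqref{eq:length}, the phase that empties $Z^0_2$ lasts at most $8n_t/D+12n_t$, and each other phase counted in $\tau_I$ lasts at most $4(2mK+3)n_t$. Our choice of $D$ gives $\tau_I\le9n_t/D$. Now Lemma~\ref{lem:cycle}, \eqref{eq:delta} and the homogeneity of $F$ give
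\begin{align*}
\|x(t+1)-F(c_t,x(t))\|=O\big(n^{-1/3}R^{2t/3}\big),\qquad 5-o(1)\le c_t\,G^{\nu^2+\nu}R^{-t}\le180+o(1).
\end{align*}
For large $n$, this is \eqref{eq:robust} for cycle $t$, and the induction continues.

Thus, with positive probability, some token is lit at all times and $\bm Q$ never reaches $0$. Since $\bm Q$ is irreducible, it is transient.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:coupled}]
Theorem~\ref{th:main} follows from Propositions~\ref{prop:stable} and~\ref{prop:unstable}. Their proofs use four properties of the chain. Each queue changes by at most one in a slot. The drifts are those of Section~\ref{sec:policy}. The two queues of a token grow together with probability at most $p^2$. Every transition that adds or removes a single job has probability bounded away from zero.

For Theorem~\ref{th:coupled}, take $\sigma_i(\cS)$ from \eqref{eq:policy}. The total transition rate is at most $N+1+1/(2p)\le1/p$. Uniformization at rate $1/p$ gives a chain with the same four properties, and it preserves positive recurrence and transience.
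\end{proof}

\appendix[Proof of Proposition~\ref{prop:map}]

\subsection{A Stack Machine}
A stack machine has finitely many stacks over a finite alphabet and finitely many rules. A rule specifies words $v_j,v_j'$ for each stack $j$. It \emph{matches} if each stack $j$ begins with $v_j$, and it then replaces $v_j$ with $v_j'$. A \emph{run} is a sequence of applications of matching rules. By keeping the program counter on one stack and the return addresses on another, we may write such a machine as a recursive program.

In our machine, distinct rules never match the same configuration, with one exception. A \emph{timed loop} consists of a \emph{wait} rule, which performs one iteration, and a \emph{go} rule, which leaves the loop. The choice between these two is made externally.

Let $\cU$ be a Turing machine that, on input $1^k$, simulates $\cT_{\lfloor\sqrt k\rfloor}$. We represent it by three stacks, holding its state and the two halves of its tape. Its \emph{initial words} are its initial state and two end markers, below which it never looks. The input is placed on top of one end marker. A history stack records its moves, so that they can be undone. Two further stacks $X_0,X_1$ hold pebbles and a marker $\#$.

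The main program repeats the following forever: push a pebble on $X_0$ and call $\mathrm{Run}(0)$. For $b\in\{0,1\}$, the procedure $\mathrm{Run}(b)$ is:
\begin{enumerate}
\item Push $\#$ on $X_{1-b}$ and push the initial words of $\cU$. In a timed loop, push one input symbol $1$ per iteration.
\item While $X_b$ has a pebble on top: pop it, call $\mathrm{Run}(1-b)$, push a pebble on $X_{1-b}$, and make and record one move of $\cU$.
\item While $X_{1-b}$ has a pebble on top: undo and erase the last recorded move, pop the pebble, call $\mathrm{Run}(1-b)$, and push a pebble on $X_b$.
\item In a timed loop, pop one input symbol $1$ per iteration. Pop the initial words and the marker $\#$ of $X_{1-b}$, and return.
\end{enumerate}
The run cannot continue if an instruction is impossible. This includes asking a halted $\cU$ for a move, and returning to an address from which $\mathrm{Run}(b)$ is not called. The initial configuration is at the start of the main program, with $X_0=X_1=\#$ and the other data stacks empty.

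\begin{lemma}\label{lem:machine}
Let $\nu\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $\cT_\nu$ halts. Consider runs, from arbitrary configurations with infinite stacks, in which every timed loop has at most $\nu^2+2\nu$ iterations, and every timed loop that is both entered and left during the run has more than $\nu^2$. The lengths of these runs are bounded.
\item[(b)] Suppose that $\cT_\nu$ does not halt and that every timed loop is given $\nu^2+\nu+1$ iterations. Then the run from the initial configuration is infinite and never looks below its finite stack contents.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{budget} of a call of $\mathrm{Run}(b)$ is the number of consecutive pebbles on top of $X_b$, possibly infinite. A call with finite budget $j$ makes calls with budgets $0,\ldots,j-1$ in line 2 and $j-1,\ldots,0$ in line 3. By induction on $j$, it lasts a time bounded in terms of $j$ and $\nu$, and if it returns, it restores all stacks. Under the assumptions of (b), it always returns, which proves (b).

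For (a), let $\cU$ halt within $T_1$ moves on each input $1^k$ with $\nu^2<k\le\nu^2+2\nu$. A call with budget greater than $T_1$ ends the run within bounded time, since after subcalls with budgets $0,\ldots,T_1$ it would need move $T_1+1$ of $\cU$. It remains to bound the time before such a call. During this time, all new calls have bounded length and restore the stacks.

Consider an invocation that was already pending in the starting configuration. Its successive calls have increasing budgets in line 2 and decreasing budgets in line 3. Those of the main program have increasing budgets. All these budgets are at most $T_1$, so each pending invocation, and the main program, is executed for a bounded time.

Suppose that a pending $\mathrm{Run}(1-b)$ returns with $j$ pebbles on top of $X_{1-b}$. If $j\ge1$, the next call made by its caller has budget at least $j-1$. If the caller itself returns, it does so with at least $j+1$ pebbles on top of $X_b$, because it transfers these $j$ pebbles and the one that it was moving. Hence, at most $T_1+3$ pending invocations return. This proves (a).
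\end{proof}

\subsection{The Map}
Let the alphabet be $\{1,\ldots,\Gamma\}$ with $\Gamma\ge2$, and let $B=2\Gamma+1$. For a symbol $g$, let $\varphi_g(y)=(y+2g-1)/B$. For a word $v=g_1\cdots g_r$, let $\varphi_v=\varphi_{g_1}\circ\cdots\circ\varphi_{g_r}$. The intervals $\varphi_g([0,1])$ are disjoint and lie in $[1/B,1-1/B]$. We decode a real number $y$ as an infinite word. If $y\in\varphi_g([0,1])$, the word is $g$ followed by the decoding of $\varphi_g^{-1}(y)$. If there is no such $g$, it is a fixed default word.

We use one coordinate $y_j$ for each stack and a \emph{timer} $\theta\ge0$. For a rule $\rho$, let $y_j^\rho=\varphi_{v_j}^{-1}(y_j)$. The \emph{depth} $\Delta_\rho$ is the minimum of all the numbers $y_j^\rho$ and $1-y_j^\rho$, together with $\frac12-\theta$ for a wait rule and $\theta-\frac12$ for a go rule. The affine map $\Psi_\rho$ sends $y_j$ to $\varphi_{v_j'}(y_j^\rho)$. It sends $\theta$ to $G\theta+\hat c$ for a wait rule, where $\hat c$ is an input, and to $0$ for any other rule. If $\Delta_\rho>0$, then $\rho$ matches the decoded configuration, and $\Psi_\rho$ encodes its successor. Thus, at most one rule has positive depth.

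We now add a scale $z$ and a flag $a$. Put $Y=z\cdot(y,\theta)$ and $c=z\hat c$. Then $\bar\Psi_\rho=z\Psi_\rho$ is linear in $(c,z,Y)$, and $\bar\Delta_\rho=z\Delta_\rho$ is a minimum of linear forms, so both are also defined for $z=0$. For $x=(x_1,x_2,z,a,Y)$, let
\begin{align*}
z'&=\min\{z,2a\},\\
a'&=\Big(\min\big\{z',\ 4a-2z,\ 3B\max_\rho\bar\Delta_\rho-z\big\}\Big)^+,\\
Y_j'&=\Big(\min\big\{z',\ \max_\rho\min\{\bar\Psi_{\rho,j},\,3B\bar\Delta_\rho\}\big\}\Big)^+,\\
F(c,x)&=R\cdot(z',z',z',a',Y').
\end{align*}
Here $R=(2B^\omega)^4$, where $\omega$ bounds the lengths of the words in the rules and in the initial configuration.

We have $\min\{v,v'\}=v-(v-v')^+$, and similarly for the maximum. A signed value $v$ can pass through a layer as $(v^+,(-v)^+)$, and all outputs are non-negative. Thus, after padding with zero coordinates and identity layers, $F$ has the form \eqref{eq:F}. It ignores $x_1$ and $x_2$, and $F_1=F_2=F_3$.

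Call $x\ge0$ \emph{valid} if $2a>z>0$ and $3B\Delta_\rho>1$ for some $\rho$. At a valid point with $c\ge0$, we have $z'=z$, and $(y,\theta)$ is updated by $\Psi_\rho$, with $\theta$ truncated at $1$. At any other non-negative point, $a'=0$, so the second iterate of that point is $0$.

\emph{Proof of (a).} As long as the points $x(t)$ are valid, their decodings form a run. By \eqref{eq:mortal}, after $j\ge1$ consecutive waits, $\theta\ge\min\{1,G^{j-\nu^2-2\nu}\}$. So no timed loop has more than $\nu^2+2\nu$ iterations. A loop entered during the run starts with $\theta=0$, and after $j\le\nu^2$ waits it has $\theta\le2G^{j-1-\nu^2}<\frac12$. So it cannot be left yet. By Lemma~\ref{lem:machine}(a), an invalid point occurs within bounded time, and two steps later $x(t)=0$.

\emph{Proof of (b).} Let $x^*$ have $x_1=x_2=z=a=1$, $\theta=0$ and $y_j=\varphi_v(\frac12)$, where $v$ is the initial content of stack $j$. Divide $x(t)$ and $c_t$ by $R^t$. The error added at time $t$ is then at most $\eta_t=\eta(2B^\omega)^{-t}$. We show by induction that, for small $\eta$, the sequence follows the run of Lemma~\ref{lem:machine}(b), with $|z-1|\le2\eta$, $a\ge3z/4$, and depth at least $1/B$ for the rule to be applied.

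When these conditions hold, $a'=z'=z$. So $z$ changes only by the errors, whose sum is at most $2\eta$, and $a\ge3z/4$ holds again.

Write $y_j=\varphi_v(\zeta_j)$, where $v$ is the current finite content of stack $j$. An exact step does not change $\zeta_j$. At time $t$, the word $v$ has length at most $\omega(t+1)$, so the error changes $\zeta_j$ by $O(\eta_tB^{\omega(t+1)})=O(\eta B^\omega2^{-t})$. Thus, $\zeta_j$ stays in $[\frac14,\frac34]$, and $y_j^\rho\in[1/B,1-1/B]$ for the next rule $\rho$ of the run.

Finally, let $k=\nu^2+\nu$. By \eqref{eq:robust}, $G^{-k}\le\hat c\le600\,G^{-k}$. Without errors, the timer is at most $\frac18$ after $j\le k$ waits and equals $1$ after $k+1$ waits. It is reset before each loop, so the errors change these values by $O(\eta G^{k+2})$. For small $\eta$, they are at most $\frac14$ and at least $\frac34$, respectively. Hence, every timed loop has exactly $k+1$ iterations, and the timer term in the depth is at least $\frac14\ge1/B$. This completes the induction.

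Before the error is added, all normalized coordinates are at most $z$, and the first two equal $z$. This gives the bounds in (b). \hfill$\square$

\end{document}
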